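# Sparse Regression on Principal Components When a Few Rows of a Gaussian Design Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Oh (2010) regress a response on the $p$ principal components of a design with $n$ rows. Under sparsity they bound the squared error of Bayesian variable selection by $1/n+p/n^{3/2}$, up to logarithmic factors. We ask how far the second term can be improved. Known methods replace it by a multiple of $(\log p)/n$ when sparsity holds exactly in the observed components. We show that one unobserved row can undo this improvement.

Let a bounded signal be $r$-sparse in the components of a Gaussian design with $n+k$ rows, of which $n$ are observed. Under conditions on the population spectrum, with polynomially many covariates and $p\ge C\sqrt{rkn}\log n$, the minimax in-sample risk has order $\sqrt{rk}\,p/n^{3/2}$. For fixed $r,k$ and $p\ge\sqrt n\log^2n$, the estimators of Lee and Oh can then be improved by a factor of order $\sqrt{\log n}$ and no more. For fixed $r,k$ and isotropic designs with at least $2n$ covariates, we also find the exact minimax constant. It is attained adaptively by averaging over normal priors whose variances decrease away from unknown centers.

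*Key words and phrases:* Principal component regression; minimax lower bound; Bayesian model averaging; median probability model; eigenvector perturbation

## 1 Introduction

### 1.1 Motivation

Lee and Oh (2010) predict summer precipitation over Korea from the output of a climate model, with one row of the design for each year and one column for each grid point. Their model is

$$y=X_n\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where $X_n$ is an $n\times q$ matrix of rank $p$ and $\sigma$ is known. The loss of an estimator $\hat\mu$ is $n^{-1}\|\hat\mu-X_n\beta\|^2$. They assume that a fixed number $r$ of the principal components of $X_n$ carry the signal. For the Bayesian model averaging (BMA) and median probability model (MPM) estimators they obtain, up to logarithmic factors, the bound

$$\frac1n+\frac{p}{n^{3/2}}. \tag{2}$$

The second term looks removable. It comes from false inclusions under a prior whose inclusion probability does not decrease with $p$. The minimax risk for sparse normal means has order $r\log(p/r)/n$ [Donoho et al. (1992)], and suitable priors attain it [Castillo and van der Vaart (2012)].

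However, the sparsity assumption is tied to one sample. Each year adds a row and changes the components. In Section 1.2 we show that, for a Gaussian design, a regression vector that is sparse in the components of $X_{n+1}$ has almost all of its coefficients nonzero in the components of $X_n$. So one regression relation cannot be sparse in two consecutive years. The same difficulty arises in leave-one-out cross-validation when the components are recomputed. We therefore ask how much of the improvement over (2) survives when sparsity holds for a slightly larger design than the one observed.

Earlier work approaches this question from two sides. For a regression vector that does not depend on the design, Green and Romanov (2024) and Kim et al. (2026) evaluate the risks of principal component regression and of spectral filters. Wahl (2020) gives lower bounds for estimating population eigenspaces. On the other side, Attal and Allez (2025), Bao et al. (2025) and Barbe, De Bruyne and Allez (2025) study overlaps between the eigenvectors of a random matrix and those of a submatrix. The last paper treats a fixed number of deleted rows and is the closest to our setting. These three papers describe the overlaps, whereas we need to know how well any estimator can recover them from noisy data. Kolesár, Müller and Roelsgaard (2023) raise a related concern about sparsity under reparametrization. We know of no earlier minimax analysis of the problem below.

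### 1.2 PCA Regression with Unobserved Rows

We take $\sigma=1$, to which the general case reduces by rescaling. Let $n\ge2$, $1\le k\le n$ and $N=n+k$. The rows of

$$X_N=\begin{bmatrix}X_n\\ W\end{bmatrix}$$

are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. The eigenvalues of $\Sigma$ are $\tau_1\ge\dots\ge\tau_q>0$, so $p=\min(n,q)$. We observe $(X_n,y)$, but not the $k\times q$ matrix $W$.

Let $(\lambda_i,u_i)$, $i\le p$, be the nonzero eigenpairs of $X_nX_n^T$, in decreasing order. The transformation of Lee and Oh gives

$$t_i=\frac{u_i^Ty}{\sqrt n},\qquad \eta_i=\frac{u_i^TX_n\beta}{\sqrt n},\qquad t\mid X_N\sim N\Big(\eta,\frac1nI_p\Big),$$

and the loss becomes $\|\hat\eta-\eta\|^2$.

Let $X_N=\sum_j\sqrt{m_j}\,v_ja_j^T$ be the singular value decomposition, with $m_j$ decreasing and the signs of the $a_j$ determined from $X_N^TX_N$. We impose sparsity at sample size $N$:

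$$\beta=\sqrt N\sum_{j=1}^p\frac{\zeta_j}{\sqrt{m_j}}\,a_j,\qquad \zeta\in\Theta(r,B)=\{\zeta\in\mathbb R^p:\|\zeta\|_0\le r,\ \|\zeta\|\le B\}, \tag{3}$$

where $1\le r\le p$. Thus the nonrandom vector $\zeta$ holds the PCA coefficients for $X_N$. We write $J$ for its support. The positions in $J$ are arbitrary. Lee and Oh list the nonzero coefficients first, but their bound (2) is invariant under permutations, and their simulations permute the coefficients. The minimax risk is

$$R_n=\inf_{\hat\eta}\sup_{\zeta\in\Theta(r,B)}\mathrm E\|\hat\eta-\eta\|^2,$$

where the expectation is over $X_N$ and $\epsilon$, and the estimator may use $\Sigma,r,k$ and $B$.

Split $v_j$ into its first $n$ coordinates $\bar v_j$ and its last $k$ coordinates $g_j$. Put $b_i=WX_n^Tu_i\in\mathbb R^k$. The first $n$ rows of $X_NX_N^Tv_j=m_jv_j$ give the classical updating identity [see Bunch, Nielsen and Sorensen (1978)]

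$$(m_j-\lambda_i)\,u_i^T\bar v_j=b_i^Tg_j.$$

Almost surely $m_j\ne\lambda_i$ (Lemma 1). Therefore

$$\theta_i:=\sqrt n\,\eta_i=b_i^T\rho_i,\qquad \rho_i=\sum_{j\in J}\frac{\gamma_j}{m_j-\lambda_i},\qquad \gamma_j=\sqrt N\,\zeta_jg_j. \tag{4}$$

For $k=1$, the matrix $\big(b_ig_j/(m_j-\lambda_i)\big)$ is almost surely a Cauchy matrix with rows and columns multiplied by nonzero numbers. All its square submatrices are nonsingular. As in the uncertainty principle of Tao (2005), it follows that

$$\|\eta\|_0+\|\zeta\|_0\ge p+1\qquad\text{for every }\zeta\neq0.$$

### 1.3 Methodologies and Main Results

Identity (4) suggests the size of the effect. Consider a well-conditioned design with $\tau_q=1$, and take $k=1$. Its $p$ singular values lie in an interval of length $O(\sqrt n)$. A component of $X_N$ passes a signal at least as large as the noise to the components of $X_n$ whose singular values are within a constant of its own. There are typically at least of order $p/\sqrt n$ of these, and each costs $1/n$.

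We first turn this calculation into a finite-sample lower bound for every $\Sigma$, every $\zeta$ and every estimator (Theorem 1). The bound has order at least $\sqrt{rk}\,p/n^{3/2}$ under three restrictions (Theorem 2): the spectrum below its first $p/4$ eigenvalues is well conditioned, $q$ and $\tau_1/\tau_q$ are polynomially bounded, and $p\ge C\sqrt{rkn}\log n$. Here $B$ is fixed.

We then construct an estimator that uses none of $\Sigma,r,k,B$. It attains this order if $q$ is at least a fixed fraction of $n$, or if the population eigenvalues are well conditioned and evenly separated (Theorem 3). Under either condition, with $r,k,B$ fixed and $p\ge\sqrt n\log^2n$, the BMA and MPM estimators have risk of order $p\sqrt{\log n}/n^{3/2}$ (Theorem 4).

Finally, for $\Sigma=I_q$, $2n\le q\le n^{O(1)}$ and fixed $r,k,B$, we determine the minimax risk asymptotically (Theorem 5). For one active component and one unobserved row,

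$$R_n\sim B\sqrt{\frac{2}{\pi n}}.$$

Section 2 states the lower bounds, Section 3 the upper bounds and Section 4 the exact constants. Section 5 contains the proofs.

## 2 Lower Bounds

### 2.1 A Bound for Every Covariance Matrix

With $\rho_i$ as in (4), define

$$D=\sum_{i=1}^p\frac{\tau_q\lambda_i\|\rho_i\|^2}{1+\tau_q\lambda_i\|\rho_i\|^2},\qquad H=nq(1+B)\frac{\tau_1}{\tau_q},\qquad L=rk\log H.$$

**Theorem 1.** There is an absolute constant $C$ such that, for every $\Sigma$, every $\zeta\in\Theta(r,B)$ and every estimator $\hat\eta(X_n,y)$, the following hold.

(a) With probability at least $1-C/n$, $\ \sqrt n\,\|\hat\eta-\eta\|\ge\sqrt D-C\sqrt L$.

(b) $\big(n\,\mathrm E\|\hat\eta-\eta\|^2\big)^{1/2}\ge(\mathrm ED)^{1/2}-C\sqrt L$.

**Remark 1.** If the $\rho_i$ were constants, (4) would be a normal prior for $\theta$, and $D$ would bound its Bayes risk from below. In fact the $\rho_i$ depend on $W$, but only through the $r(k+1)$ numbers $(m_j,\gamma_j)_{j\in J}$. The term $L$ pays for this dependence.

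**Remark 2.** The theorem holds at each single $\zeta$. It therefore applies to an estimator that is told the active components and their coefficients, and to the Bayes rule under any prior.

### 2.2 The Rate

For a constant $\kappa\ge1$, consider the condition

**(C1)** $\ \tau_{\lceil p/4\rceil}\le\kappa\tau_q$.

It places no restriction on the leading eigenvalues, so it allows factor models.

**Theorem 2.** Under (C1), there is a $\zeta\in\Theta(r,B)$ at which every estimator satisfies

$$\mathrm E\|\hat\eta-\eta\|^2\ \ge\ \frac c\kappa\min\Big(\frac pn,\ \frac{B\sqrt{rk}\,p}{n^{3/2}}\Big)-\frac{CL}{n},$$

where $c,C>0$ are absolute constants.

**Remark 3.** Suppose $q\ge n$, $\log H=O(\log n)$, and $r,B,\kappa$ are fixed. With no unobserved row, risk $O((\log n)/n)$ is attainable. With one unobserved row, no estimator has maximum risk $o(n^{-1/2})$. The root-risk rate $n^{-1/4}$ found by Lee and Oh is then the best possible power of $n$.

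## 3 Upper Bounds

### 3.1 Normal Priors with Decreasing Variances and Unknown Centers

A filter is a vector $f\in[0,1]^p$, and it defines the estimator $(f_it_i)_{i\le p}$. Let $\mathcal F$ consist of the indicators of the intervals in $\{1,\dots,p\}$, including the empty one, and the filters

$$f_i=\frac{h^2}{h^2+(i-j)^2},\qquad h,j\in\{1,\dots,p\}. \tag{5}$$

Filter (5) gives the posterior mean under independent priors $\eta_i\sim N\big(0,h^2/\{n(i-j)^2\}\big)$, with a flat prior at $i=j$. Note that $|\mathcal F|\le3p^2$.

To each tuple $(f^1,\dots,f^s)\in\mathcal F^s$, $1\le s\le p$, assign the coordinatewise maximum $f=\max_lf^l$ and the mass $\nu_f=(2|\mathcal F|)^{-s}$. With $Y=\sqrt n\,t$, set

$$\hat R_f=\sum_i\{(1-f_i)^2Y_i^2+2f_i-1\},\qquad w_f\propto\nu_fe^{-\hat R_f/8},\qquad \hat\eta_i^{EW}=\sum_fw_ff_it_i,$$

where the weights $w_f$ sum to one over the tuples. This is the exponential weighting of Leung and Barron (2006) and Dalalyan and Salmon (2012). We shall use the condition

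**(C2)** either $q\ge n/\kappa$, or else $\tau_1\le\kappa\tau_q$ and $\tau_l-\tau_{l+1}\ge\tau_q/(\kappa q)$ for all $l<q$.

**Theorem 3.** Let $\|\zeta\|_0\le r$.

(a) For every $q$ and every $\Sigma$,

$$\mathrm E\|\hat\eta^{EW}-\eta\|^2\le10\|\zeta\|_1\sqrt{\frac kn}+\frac{8r\log(6p^2)}n.$$

(b) If (C2) holds and $p\ge\sqrt{n\log n}$, then

$$\mathrm E\|\hat\eta^{EW}-\eta\|^2\le C_\kappa\Big\{\|\zeta\|_1\frac{\sqrt k\,p}{n^{3/2}}+\frac{r(k+\log n)}n\Big\}.$$

**Corollary 1.** Fix $B>0$ and $\kappa$. Assume (C1), (C2) and $\max(q,\tau_1/\tau_q)\le n^\kappa$. There is a constant $C_0=C_0(B,\kappa)$ such that, whenever $p\ge C_0\sqrt{rkn}\log n$,

$$R_n\asymp\frac{\sqrt{rk}\,p}{n^{3/2}},$$

and $\hat\eta^{EW}$ attains this order.

**Remark 4.** Lee and Oh advise against priors with decreasing variances, because the covariates must be ranked in advance. Here the eigenvalues supply the ranking once the centers are known, and learning the centers and widths costs only $O((r\log p)/n)$.

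### 3.2 The Variable Selection Prior

The variable selection prior of Lee and Oh makes the $\eta_i$ independent with law $\pi_0\delta_0+(1-\pi_0)N(0,1/\alpha)$. Put

$$s=\frac n{n+\alpha},\qquad T^2=\frac1s\log\Big\{\Big(\frac{\pi_0}{1-\pi_0}\Big)^2\Big(1+\frac n\alpha\Big)\Big\}=\log n+O(1).$$

Both of their estimators have the form $\hat\eta_i=s\,\psi(Y_i)t_i$, with

$$\psi^{BMA}(x)=\frac1{1+e^{s(T^2-x^2)/2}},\qquad \psi^{MPM}(x)=I(|x|>T).$$

**Theorem 4.** Fix $r,k,B,\kappa$, $\alpha>0$ and $\pi_0\in(0,1)$. Assume (C2) and $p\ge\sqrt n\log^2n$. As $n\to\infty$, both estimators satisfy, uniformly in $\zeta\in\Theta(r,B)$,

$$\mathrm E\|\hat\eta-\eta\|^2\asymp\frac{p\sqrt{\log n}}{n^{3/2}}.$$

**Remark 5.** Thus the MPM rate of Lee and Oh survives the loss of exact sparsity. When Corollary 1 also applies, it exceeds the minimax rate by exactly the order $\sqrt{\log n}$.

**Remark 6.** Theorem 4(a) of the 2010 manuscript gives BMA the factor $(\log n)^{3/8}$. This must be $(\log n)^{1/2}$, even under exact sparsity. If $p/\sqrt{n\log n}\to\infty$, the number of null coordinates with $Y_i>T$ is binomial with mean of that order, and each contributes at least $T^2/(16n)$ to the loss. The discrepancy comes from their Lemma 6(c), where the expectation equals $\sqrt{2/\pi}\,c^3/3$.

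## 4 Exact Constants for Isotropic Designs

Let $\Sigma=I_q$ and $q\ge2n$, so that $p=n$. For $|x-\sqrt q|\le\sqrt n$, put

$$\omega(x)=\Big\{1-\frac{(x^2-q+n)^2}{4nx^2}\Big\}^{1/2}.$$

The function $2\sqrt n\,\omega/\pi$ is the Marchenko–Pastur density of singular values, normalized to have mass $n$. Define its quantiles $x_j$, $0\le j\le n$, and the weights $\omega_j$ by

$$\frac{2\sqrt n}\pi\int_{x_j}^{\sqrt q+\sqrt n}\omega(x)\,dx=j,\qquad \omega_j=\omega(x_j).$$

Let $\bar\chi_k$ be the mean length of a standard normal vector in $\mathbb R^k$, and set $\Phi(\zeta)=\bar\chi_k\sum_j\omega_j|\zeta_j|$.

**Theorem 5.** Fix $r,k,\kappa$ and $B>0$. Let $\Sigma=I_q$, $2n\le q\le n^\kappa$ and $n\to\infty$.

(a) Uniformly in $\zeta\in\Theta(r,B)$,

$$\sqrt n\,\mathrm E\|\hat\eta^{EW}-\eta\|^2\le\Phi(\zeta)+o(1).$$

If the elements of $J$ are at least $n^{2/3}$ apart, every estimator satisfies

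$$\sqrt n\,\mathrm E\|\hat\eta-\eta\|^2\ge\Phi(\zeta)-o(1).$$

(b) $\sqrt n\,R_n\to\bar\chi_kB\sqrt r$.

(c) At $\zeta=(B,0,\dots,0)$, every estimator has risk at least $cn^{-3/4}$ for large $n$, where $c>0$ is a constant.

**Remark 7.** For separated supports, part (a) says that $\hat\eta^{EW}$ matches an estimator that knows $\zeta$, up to $o(n^{-1/2})$. Part (c) shows a polynomial loss even when the signal lies on the first component.

**Remark 8.** Our results concern Gaussian rows, known $\sigma$ and in-sample loss. They do not say that every position of the signal is difficult: for a well-separated leading component, $D$ can be small. We also leave open the minimax rate when $p$ is below the range of Corollary 1.

## 5 Proofs of Main Results

Multiplying $\Sigma$ by a constant changes neither $\eta$ nor $D$, so we take $\tau_q=1$. We write $Y=\theta+Z$, where $Z\sim N(0,I_p)$ is independent of $X_N$. The constants $c,C$ may change from line to line.

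Two facts are used repeatedly. First, the law of $X_N$ is invariant under left multiplication by orthogonal matrices. After a random completion, $V=(v_1,\dots,v_N)$ is therefore Haar distributed and independent of $m=(m_1,\dots,m_N)$, where zero eigenvalues are included. In particular $\mathrm E\|g_j\|^2=k/N$ and $\mathrm E\|g_j\|^4\le3k^2/N^2$. By the Paley–Zygmund inequality,

$$P(N\|g_j\|^2\ge k/2)\ge1/12. \tag{6}$$

Second, the nonzero eigenvalues are almost surely simple, and they interlace: $m_{i+k}\le\lambda_i\le m_i$.

### 5.1 Proof of Theorem 1

We start by controlling the denominators in (4).

**Lemma 1.** Almost surely $m_j\ne\lambda_i$ for all $i,j\le p$. With probability at least $1-C/n$,

$$m_1\le H^2\quad\text{and}\quad\min_{i,j\le p}|m_j-\lambda_i|\ge H^{-16}. \tag{7}$$

*Proof.* Write $W=\xi W_0$, where $\xi=\|W\Sigma^{-1/2}\|_F$. The variable $\xi$ is independent of $(X_n,W_0)$ and has a chi density, which is bounded by an absolute constant.

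Given $(X_n,W_0)$, the eigenvalue $m_j(\xi)$ of $X_n^TX_n+\xi^2W_0^TW_0$ is nondecreasing in $\xi$. Where it is simple,

$$m_j'(\xi)=2\xi\|W_0a_j\|^2=2m_j\|g_j\|^2/\xi.$$

The set of $\xi$ with $|m_j-\lambda_i|\le\varepsilon$ and $m_j'\ge\delta$ has length at most $2\varepsilon/\delta$. Hence

$$P(|m_j-\lambda_i|\le\varepsilon,\ m_j'\ge\delta)\le C\varepsilon/\delta. \tag{8}$$

Since $m_j'>0$ almost surely, the first claim follows.

Each of the following events fails with probability at most $C/H$.

- $m_1\le H^2$ and $\xi\le H$, by Markov's inequality.
- $\min_{j\le p}\|g_j\|\ge H^{-3}$, because a coordinate of $v_j$ has density at most $C\sqrt N$.
- $m_p\ge H^{-6}$. Indeed, $\sqrt{m_p}$ is at least the least singular value of a $p\times p$ submatrix of $X_n\Sigma^{-1/2}$. That value is at least $p^{-1/2}$ times the smallest distance from a row to the span of the others, and each such distance is distributed as $|N(0,1)|$.

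On these events $m_j'\ge H^{-13}$. Apply (8) with $\varepsilon=H^{-16}$ and $\delta=H^{-13}$, and sum over the $p^2\le H^2$ pairs. □

*Proof of Theorem 1.* Write $W=W_1+W_2$, where the summands are independent with $N(0,I_q)$ and $N(0,\Sigma-I_q)$ rows. Condition on $X_n$, on $W_2$, and on the part of $y$ orthogonal to $u_1,\dots,u_p$. That part is pure noise, conditionally independent of $(W_1,Z)$. Now $\sqrt n\,\hat\eta=\Psi(Y)$ for a fixed function $\Psi$. Since the vectors $X_n^Tu_i/\sqrt{\lambda_i}$ are orthonormal,

$$b_i=\sqrt{\lambda_i}\,G_i+b_i^0,$$

where the $G_i$ are independent $N(0,I_k)$ vectors and the $b_i^0$ are fixed.

First let $\varrho=(\varrho_1,\dots,\varrho_p)$ be a fixed array of vectors in $\mathbb R^k$. Define $\theta_i^\varrho=b_i^T\varrho_i$, and define $D_\varrho$ as $D$ with $\varrho$ in place of $\rho$. Given $\theta^\varrho+Z$, the coordinates of $\theta^\varrho$ are independent normal variables. Their variances are at most 1 and sum to $D_\varrho$.

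Conditionally on $\theta^\varrho+Z$, the norm $\|\Psi(\theta^\varrho+Z)-\theta^\varrho\|$ is thus a 1-Lipschitz function of a standard normal vector, with second moment at least $D_\varrho$. Its variance is at most 1, so its mean is at least $\sqrt{D_\varrho}-1$. Gaussian concentration gives

$$P\big(\|\Psi(\theta^\varrho+Z)-\theta^\varrho\|<\sqrt{D_\varrho}-1-x\big)\le e^{-x^2/2},\qquad x>0. \tag{9}$$

Next we pass to the random array $\rho$. On the event (7), round $m_j$ and the coordinates of $\gamma_j$, $j\in J$, to multiples of $H^{-40}$. Let $\bar\rho$ be the array obtained from (4) with these rounded values. Since $\|\gamma_j\|\le H$, it belongs to a set of at most $(3H^{42})^{r(k+1)}\le e^{CL}$ arrays, and this set depends only on $X_n$.

On (7) we have $\|\rho_i-\bar\rho_i\|\le4H^{-6}$, $\|b_i\|\le m_1\le H^2$ and $\lambda_i\le H^2$. As $x\mapsto x/\sqrt{1+x^2}$ is 1-Lipschitz, it follows that

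$$\|\theta^{\bar\rho}-\theta\|\le1/n,\qquad |\sqrt{D_{\bar\rho}}-\sqrt D|\le1. \tag{10}$$

Take $x=C'\sqrt L$ with $C'$ large, and define

$$A=\{z\in\mathbb R^p:\|\Psi(z)-\theta^{\bar\rho}\|<\sqrt{D_{\bar\rho}}-1-x\}.$$

By (9) and a union bound, the probability that (7) holds and $\theta^{\bar\rho}+Z\in A$ is at most $1/n$. Given $W$, the set $A$ is fixed, and by (10) the laws of $\theta+Z$ and $\theta^{\bar\rho}+Z$ differ by at most $1/n$ in total variation. So the probability that (7) holds and $Y\in A$ is at most $2/n$.

If (7) holds and $Y\notin A$, then (10) gives $\|\Psi(Y)-\theta\|\ge\sqrt D-3-x$. With Lemma 1, this proves (a).

For (b), let $F$ be the event on which (a) fails. Since $D\le p\le n$,

$$\sqrt D\le\sqrt n\,\|\hat\eta-\eta\|+C\sqrt L+\sqrt n\,I(F).$$

Take $L_2$-norms on both sides. □

### 5.2 Proof of Theorem 2

Put $d=\min(p,B\sqrt{rk}\,p/\sqrt n)$. If $d<8rk$, the asserted bound is negative for suitable constants. We therefore assume $d\ge8rk$ and set $w=\lfloor d/(8r)\rfloor\ge k$.

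We first bound the spread of the singular values. Let $j_0=\lceil p/4\rceil$. In the eigenbasis of $\Sigma$, delete the first $j_0-1$ columns of $X_N$ and call the result $X'$. By (C1), its rows have covariance at most $\kappa I$. By Weyl's inequalities, the numbers $\sqrt{m_j}$, $j_0\le j\le p$, lie between the minimum and the maximum of $\|X'^Tu\|$ over unit vectors $u\in\mathbb R^N$.

The Chevet–Gordon inequalities [Gordon (1985)] state that the expectations of this minimum and this maximum are within $\sqrt{\kappa N}$ of the expected length of a row of $X'$. Thus

$$\mathrm E(\sqrt{m_{j_0}}-\sqrt{m_p})\le2\sqrt{\kappa N}. \tag{11}$$

Consider the indices $j=j_0+2w,j_0+4w,\dots$ not exceeding $p$. Since $w\le p/8$, their number $\ell$ satisfies

$$\ell\ge\frac p{4w}\ge\frac{2rp}d\ge\max\Big(2r,\ \frac2B\sqrt{\frac{rn}k}\Big).$$

Put $\Delta_j=\sqrt{m_{j-2w}}-\sqrt{m_j}$. By (11), at least half of these indices have $\mathrm E\Delta_j\le4\sqrt{\kappa N}/\ell$. Let $J$ consist of $r$ of them, and let $\zeta_j=B/\sqrt r$ on $J$.

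Fix $j\in J$ and $i$ with $j-2w<i\le j-w$. Interlacing gives $m_j\le\lambda_i\le m_{j-2w}$, so

$$\frac{\sqrt{\lambda_i}}{\lambda_i-m_j}\ge\frac1{2\Delta_j}.$$

By Markov's inequality, (6) and the independence of $m$ and $V$, with probability at least $1/24$ we have both $\Delta_j\le8\sqrt{\kappa N}/\ell$ and $\|\gamma_j\|^2\ge B^2k/(2r)$. On this event,

$$\frac{\lambda_i\|\gamma_j\|^2}{(m_j-\lambda_i)^2}\ge\frac{B^2k\ell^2}{512\,r\kappa N}\ge\frac1{256\kappa}.$$

It remains to exclude cancellation in the sum defining $\rho_i$. The map $v_j\mapsto-v_j$ preserves the law of $(m,V)$, the matrix $X_NX_N^T$ and the event above. It reverses only the $j$th term of $\rho_i$. Since $\max(\|a+b\|,\|a-b\|)\ge\|b\|$, we obtain

$$P\big(\lambda_i\|\rho_i\|^2\ge1/(256\kappa)\big)\ge1/48.$$

There are $rw\ge d/16$ distinct indices $i$ of this kind. Hence $\mathrm ED\ge cd/\kappa$. Theorem 1(b) gives $n\,\mathrm E\|\hat\eta-\eta\|^2\ge\frac12\mathrm ED-CL$, which is the assertion. □

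### 5.3 Proofs of Theorem 3 and Corollary 1

Write $\theta=\sum_{j\in J}\theta^j$, where

$$\theta_i^j=\sqrt N\zeta_j\,u_i^T\bar v_j=\frac{b_i^T\gamma_j}{m_j-\lambda_i}.$$

The risk of a filter $f$ at $\theta$, and the best risk for one component, are

$$\mathcal R(f,\theta)=\sum_i\{(1-f_i)^2\theta_i^2+f_i^2\},\qquad M_j=\min_{f\in\mathcal F}\mathcal R(f,\theta^j)\le p.$$

**Lemma 2.** Let $f^j$ attain $M_j$, with ties broken by a fixed rule, and let $f^*=\max_{j\in J}f^j$. Then

$$\mathrm E\,\mathcal R(f^*,\theta)\le\sum_{j\in J}\mathrm EM_j,\qquad n\,\mathrm E\|\hat\eta^{EW}-\eta\|^2\le\sum_{j\in J}\mathrm EM_j+8r\log(6p^2).$$

*Proof.* The filter $f^*$ does not change when any $v_j$ is replaced by $-v_j$. Hence the cross terms $\sum_i(1-f_i^*)^2\theta_i^j\theta_i^l$, $j\ne l$, have mean zero. The first inequality follows from $1-f_i^*\le1-f_i^j$ and $(f_i^*)^2\le\sum_j(f_i^j)^2$.

For the second, we recall the argument of Leung and Barron (2006) and Dalalyan and Salmon (2012). Given $X_N$, Stein's unbiased risk estimate for $\sqrt n\,\hat\eta^{EW}$ is

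$$\sum_fw_f\hat R_f-\sum_iY_i^2\,\mathrm{Var}_w(f_i)-\frac12\sum_iY_i^2\,\mathrm{Cov}_w\big(f_i,(1-f_i)^2\big).$$

The function $(1-x)^2$ is 2-Lipschitz on $[0,1]$, so this is at most $\sum_fw_f\hat R_f$. Since $\sum_f\nu_f\le1$, we have $\sum_fw_f\log(w_f/\nu_f)\ge0$. Therefore

$$\sum_fw_f\hat R_f\le-8\log\sum_f\nu_fe^{-\hat R_f/8}\le\hat R_{f^*}+8r\log(6p^2).$$

Finally, $\mathrm E(\hat R_{f^*}\mid X_N)=\mathcal R(f^*,\theta)$. □

**Lemma 3.** For every $\Sigma$, $\ \mathrm EM_j\le10|\zeta_j|\sqrt{nk}$.

*Proof.* Put $x=|\zeta_j|\sqrt{Nk}$. If $x\le k$, the zero filter gives $M_j\le N\zeta_j^2\le x$. If $x\ge N$, then $M_j\le p\le x$. Otherwise let $h=\lceil x\rceil\in[2,N]$.

Let $\mathcal N$ be the set of the $h$ indices $l$ with $m_l$ closest to $m_j$, ties being broken by index. Let $\delta=\max_{l\in\mathcal N}|m_l-m_j|>0$. Let $v=(\bar v,0)$ be the projection of $v_j$ on the space of vectors in $\mathrm{span}(v_l:l\in\mathcal N)$ whose last $k$ coordinates vanish.

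The number $\|v-v_j\|^2$ is the $j$th diagonal entry of the projection on the row space of the $k\times h$ matrix $(g_l)_{l\in\mathcal N}$. Given $m$, the columns of this matrix are exchangeable. Thus

$$\mathrm E\|v-v_j\|^2\le k/h.$$

We now use a residual bound of the type of Davis and Kahan (1970). We have

$$\|(X_nX_n^T-m_j)\bar v\|\le\|(X_NX_N^T-m_j)v\|=\|(X_NX_N^T-m_j)(v-v_j)\|\le\delta\|v-v_j\|.$$

So the projection of $\bar v$ on the $u_i$ with $|\lambda_i-m_j|\ge\delta$ has length at most $\|v-v_j\|$. By the triangle inequality,

$$\sum_{i:|\lambda_i-m_j|\ge\delta}(u_i^T\bar v_j)^2\le4\|v-v_j\|^2.$$

By interlacing, the indices with $|\lambda_i-m_j|<\delta$ form an interval with at most $h+k$ elements. Its indicator gives

$$\mathrm EM_j\le4x^2/h+h+k\le7x.$$

Since $N\le2n$, the lemma follows. □

The next lemma adapts the upper bound on eigenvalue counts of Erdős, Schlein and Yau (2009). In the rest of this subsection, constants may depend on $\kappa$.

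**Lemma 4.** Suppose the second alternative in (C2) holds and $\sqrt{n\log n}\le p=q\le n/16$. With probability at least $1-C/n$, we have $\lambda_1\le4\kappa n$, and every real interval of length $a$ contains at most $C(ap/n+\log n)$ of the $\lambda_i$.

*Proof.* We may take $\Sigma$ diagonal, so that the columns of $X_n$ are $\sqrt{\tau_l}\,\xi_l$ with independent $\xi_l\sim N(0,I_n)$. By the standard bounds for Gaussian singular values, the spectrum of $S=X_n^TX_n/n$ lies in $[1/4,4\kappa]$ with probability at least $1-2e^{-n/32}$.

Let $\varepsilon=(\log n)/p$ and $z=x+\mathrm i\varepsilon$, with $x$ in an $\varepsilon$-grid of $[1/4,4\kappa]$. Put $U=\mathrm{Im}\,\mathrm{tr}(S-z)^{-1}$. At most $2\varepsilon U$ eigenvalues of $S$ lie within $\varepsilon$ of $x$. It therefore suffices to show that $U\le Cp$ at every grid point.

Let $K=X_nX_n^T/n$, and let $K_l$ be the same matrix with column $l$ of $X_n$ omitted. Define

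$$F_l=-z(K_l-z)^{-1},\qquad Q_l=\frac1n\xi_l^TF_l\xi_l,\qquad Q=-\frac zn\mathrm{tr}(K-z)^{-1}.$$

The Schur complement formula gives $(S-z)^{-1}_{ll}=(\tau_lQ_l-z)^{-1}$. A rank-one perturbation changes the trace of a resolvent by at most $1/\varepsilon$. Hence

$$|\mathrm{tr}F_l-nQ|\le C/\varepsilon,\qquad \|F_l\|_F^2\le n+C(U/\varepsilon+\varepsilon^{-2}),\qquad \|F_l\|\le C/\varepsilon.$$

The vector $\xi_l$ is independent of $F_l$. By concentration of Gaussian quadratic forms, with probability at least $1-C/n$, for all $l$ and all grid points,

$$n|Q_l-Q|\le C\big(\sqrt{\log n}\,\|F_l\|_F+\|F_l\|\log n+1/\varepsilon\big)\le C(p+\sqrt{pU}). \tag{12}$$

The last step uses $n\log n\le p^2$.

Put $y_0=-\mathrm{Im}\,Q$. Since $\mathrm{Im}\{z/(\lambda-z)\}=\lambda\varepsilon/|\lambda-z|^2$ for real $\lambda$, we have $y_0\ge U/(4n)$. By (12), either $U\le Cp$, as required, or $|Q_l-Q|\le y_0/2$ for all $l$. In the second case,

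$$|\tau_lQ_l-z|\ge\tfrac12|\tau_lQ-z|,\qquad |\mathrm{Im}(\tau_lQ_l-z)|\le\tfrac32(\tau_ly_0+\varepsilon).$$

With $y_1=y_0+\varepsilon$, this yields

$$U\le C\sum_{l=1}^p\frac{y_1}{(\tau_l\,\mathrm{Re}\,Q-x)^2+y_1^2}.$$

If $|\mathrm{Re}\,Q|\le1/(8\kappa)$, every summand is at most 4. Otherwise the points $\tau_l\,\mathrm{Re}\,Q$ are at least $c/p$ apart, and the sum is at most $C(p+1/y_1)\le Cp$. □

**Lemma 5.** If (C2) holds and $p\ge\sqrt{n\log n}$, then

$$\mathrm EM_j\le C\big(|\zeta_j|\sqrt k\,p/\sqrt n+k+\log n\big).$$

*Proof.* If $q\ge n/\max(\kappa,16)$, this follows from Lemma 3. Otherwise Lemma 4 applies, and we work on its event.

For an index interval $I$, the matrix with rows $b_i^T$, $i\in I$, has independent centered Gaussian columns given $X_n$. Their covariance is at most $\kappa\lambda_1$ times the identity. With probability at least $1-C/n$, its squared operator norm is therefore at most $Cn(|I|+k+\log n)$, simultaneously for all $I$.

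Let $h\ge k+\log n$ and let $a\ge0$ be an integer. The indices with

$$2^ahn/p\le|\lambda_i-m_j|<2^{a+1}hn/p$$

lie in an index interval of length at most $C2^ah$. They contribute at most $C\|\gamma_j\|^2p^2/(2^ahn)$ to $\|\theta^j\|^2$. Summing over $a$, we see that the indicator of $\{i:|\lambda_i-m_j|<hn/p\}$ gives

$$M_j\le C\Big(\frac{\|\gamma_j\|^2p^2}{hn}+h\Big).$$

Choose $h=\|\gamma_j\|p/\sqrt n+k+\log n$, and use $\mathrm E\|\gamma_j\|\le|\zeta_j|\sqrt k$. The exceptional events contribute at most $Cp/n$ to $\mathrm EM_j$. □

*Proof of Theorem 3.* Combine Lemma 2 with Lemma 3 for (a), and with Lemma 5 for (b). □

*Proof of Corollary 1.* Put $d_0=\sqrt{rk}\,p/\sqrt n$. The assumption on $p$ gives $d_0\ge C_0rk\log n$. Since $p\le n$, it also gives $d_0\le p$ when $C_0$ is large. As $L\le Crk\log n$, Theorem 2 yields $nR_n\ge cd_0$ for large $C_0$. Theorem 3(b) and $\|\zeta\|_1\le B\sqrt r$ give the reverse inequality. □

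### 5.4 Proof of Theorem 4

For either choice of $\psi$ and a standard normal variable $Z_0$, let

$$\varphi(a)=\mathrm E\{s(a+Z_0)\psi(a+Z_0)-a\}^2.$$

Then $n\,\mathrm E\|\hat\eta-\eta\|^2=\mathrm E\sum_i\varphi(\theta_i)$, and $|\theta_i|\le B\sqrt N$.

**Lemma 6.** For large $n$ and $|a|\le B\sqrt N$,

$$c\sqrt{\frac{\log n}n}\le\varphi(a)\le C\Big\{\sqrt{\frac{\log n}n}+\min(a^2,\log n)\Big\}.$$

*Proof.* By symmetry, let $a\ge0$. Write $\phi$ for the standard normal density. Then

$$T^2P(Z_0>T)\asymp T\phi(T)\asymp\sqrt{(\log n)/n}.$$

If $a\le T/8$, the error is at least $T/8$ on $\{Z_0>T\}$. If $a>T/8$, it is at least 1 in absolute value on $\{Z_0\le-1\}$. This proves the lower bound.

For the upper bound, $0\le s\psi\le1$ gives

$$\varphi(a)\le2a^2+2\mathrm E\,Z_0^2\psi(a+Z_0)^2.$$

For $a\ge1$ this is at most $4a^2$. For $a\le1$ we use $\psi(x)^2\le\min(1,e^{s(x^2-T^2)})$ to get

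$$\mathrm E\,Z_0^2\psi(a+Z_0)^2\le2\int_0^\infty(1+x)^2\min(1,e^{s(x^2-T^2)})\,e^{ax}\phi(x)\,dx\le CT\phi(T)e^{aT}.$$

The last step holds because the integrand is at most $CT^2\phi(T)e^{aT}e^{-cT|x-T|}$. The right side is $O(T\phi(T))$ if $a\le1/T$. If $1/T<a\le1$, it is at most $T^{-2}\le a^2$ for large $n$.

Finally, $|x|(1-\psi(x))\le CT$ for all $x$, and $1-s\le\alpha/n$. Hence $\varphi(a)\le C(T^2+a^2/n^2)\le C\log n$. □

*Proof of Theorem 4.* The lower bound follows by summing Lemma 6 over $i$. For the upper bound, note that $\min(x^2,1)\le2\{(1-f)^2x^2+f^2\}$ for every $f$. Apply Lemma 5 and the first inequality of Lemma 2 to the coefficient vector $\zeta/\sqrt{\log n}$. This gives

$$\mathrm E\sum_i\min(\theta_i^2,\log n)\le C\log n\Big(\frac p{\sqrt{n\log n}}+\log n\Big)\le Cp\sqrt{\frac{\log n}n}.$$

Insert this in the upper bound of Lemma 6. □

### 5.5 Proof of Theorem 5

Here $b_i=\sqrt{\lambda_i}\,G_i$, where the $G_i$ are independent $N(0,I_k)$ vectors given $X_n$. We use the eigenvalue rigidity theorem of Bloemendal et al. (2014, Theorem 2.10) in the following form. If $q/n$ is bounded below by a constant greater than 1 and $q\le n^\kappa$, then for each $\varepsilon>0$ and large $n$,

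$$P\Big(\max_{i\le n}|\lambda_i-x_i^2|\le\sqrt{nq}\,n^{-2/3+\varepsilon}\Big)\ge1-n^{-2}. \tag{13}$$

For $i\ne j$, define $\omega_{ij}$ by

$$\frac{\sqrt{\lambda_i}}{m_j-\lambda_i}=\frac{\sqrt n\,\omega_{ij}}{\pi(i-j)}.$$

**Lemma 7.** The following hold on an event of probability $1-O(1/n)$, with uniform and nonrandom error bounds.

(a) $|\sqrt{\lambda_i}-x_i|+|\sqrt{m_i}-x_i|\le Cn^{-0.16}$ for all $i\le n$.

(b) $|\omega_{ij}|\le C$ if $|i-j|\ge n^{0.35}$, and $\omega_{ij}=\omega_j+o(1)$ if $n^{0.35}\le|i-j|\le n^{0.6}$.

(c) For all unit vectors $e\in\mathbb R^k$ and all functions $F\ge0$ on $\mathbb R$ with total variation $\mathrm{TV}(F)$,

$$\sum_{i=1}^nF(i)(G_i^Te)^2\le(1+o(1))\int F+Cn^{0.4}\,\mathrm{TV}(F).$$

*Proof.* Write $x=\sqrt q+u\sqrt n$ with $|u|\le1$. Then

$$\omega(x)^2=(1-u^2)\,\frac{(x+\sqrt q)^2-n}{4x^2}.$$

For $q\ge2n$, the last factor is uniformly bounded above and below, and uniformly Lipschitz in $u$. Consequently $\omega^2$ is uniformly Lipschitz in $u$, and

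$$\frac{\pi|i-j|}{2\sqrt n}\le|x_i-x_j|\le C\sqrt n\Big(\frac{|i-j|}n\Big)^{2/3}. \tag{14}$$

(a) The bound for $\lambda_i$ follows from (13), since $x_i\ge c\sqrt q$. For $i>k$, the bound for $m_i$ follows from $\lambda_i\le m_i\le\lambda_{i-k}$ and (14). For $i\le k$, use $\lambda_i\le m_i\le m_1$ and apply (13) to $X_N$.

(b) If $|i-j|\ge n^{0.35}$, then $|x_i-x_j|\ge n^{-0.15}$. By (a), $\sqrt{m_j}-\sqrt{\lambda_i}=(1+o(1))(x_j-x_i)$. The mean value theorem gives

$$\omega_{ij}=(1+o(1))\,\frac{2\sqrt{\lambda_i}}{\sqrt{\lambda_i}+\sqrt{m_j}}\,\omega(x^*)$$

for some $x^*$ between $x_i$ and $x_j$. This is bounded. If also $|i-j|\le n^{0.6}$, then $|x_i-x_j|=o(\sqrt n)$ by (14). The fraction then tends to 1, and $\omega(x^*)=\omega_j+o(1)$.

(c) Partition $\{1,\dots,n\}$ into intervals $I$ of lengths between $n^{0.4}$ and $3n^{0.4}$. Since $k$ is fixed, with probability $1-O(1/n)$ we have $\sum_{i\in I}G_iG_i^T=|I|(I_k+o(1))$ for all of them. Bound $F$ on each interval by its supremum there. □

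*Proof of Theorem 5.* We work on the event of Lemma 7. Since $D$ and the $M_j$ are at most $n$, its complement changes their expectations by $O(1)$. Put $h_j=\omega_j\|\gamma_j\|/\pi$. Uniformly in $j$,

$$\mathrm E\|\gamma_j\|=|\zeta_j|(\bar\chi_k+o(1)),\qquad \mathrm E\|\gamma_j\|^2\le B^2k. \tag{15}$$

*Upper bound in (a).* Fix $\varepsilon>0$ and let $h=\lceil\sqrt n(h_j+\varepsilon)\rceil$. Suppose first that $h\le n$, and use filter (5) with center $j$ and width $h$. Its variance term satisfies $\sum_if_i^2\le1+\pi h/2$.

The indices with $|i-j|<n^{0.35}$ contribute at most $(n^{0.35}/h)^4NB^2=O(n^{0.4})$ to the squared bias. The other indices contribute

$$\frac n{\pi^2}\sum_{|i-j|\ge n^{0.35}}\frac{(i-j)^2}{\{h^2+(i-j)^2\}^2}\,\omega_{ij}^2\,(G_i^T\gamma_j)^2.$$

The function $x^2/(h^2+x^2)^2$ has integral $\pi/(2h)$ and total variation $O(h^{-2})$, and it is at most $x^{-2}$. Splitting the sum at $|i-j|=n^{0.6}$ and using Lemma 7(b) and (c), we bound this contribution by

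$$\frac{n\|\gamma_j\|^2}{\pi^2}\Big\{(\omega_j^2+o(1))\frac\pi{2h}+Cn^{-0.6}\Big\}.$$

Since $h\ge\sqrt n\max(h_j,\varepsilon)$, we conclude that

$$M_j\le\sqrt n\,\big\{\omega_j\|\gamma_j\|+2\varepsilon+o(1)(1+\|\gamma_j\|^2)\big\}.$$

If $h>n$, the same bound holds because $M_j\le n<h$. Take expectations, apply (15) and Lemma 2, and let $\varepsilon\downarrow0$.

*Lower bound in (a).* The windows $\{i:n^{0.35}\le|i-j|\le n^{0.6}\}$, $j\in J$, are disjoint for large $n$. If a window extends beyond $\{1,\dots,n\}$, then $\omega_j=o(1)$ and we discard it. In each remaining window, Lemma 7(b) and the separation of $J$ give

$$\sqrt{\lambda_i}\,\rho_i=\frac{\sqrt n\,(\omega_j+o(1))}{\pi(i-j)}\,\gamma_j+O\Big(n^{-1/6}\sum_{l\in J}\|\gamma_l\|\Big).$$

The $\gamma_l$ are tight by (15). For fixed $A>1$, Riemann sums in $u=(i-j)/\sqrt n$ therefore yield

$$\frac D{\sqrt n}\ge\sum_{j\in J}\int_{1/A\le|u|\le A}\frac{h_j^2}{h_j^2+u^2}\,du-o_p(1).$$

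The integral over the whole line is $\pi h_j=\omega_j\|\gamma_j\|$, and the omitted part is at most $2(1+h_j^2)/A$. Letting $A\to\infty$, we get

$$D/\sqrt n\ge\sum_{j\in J}\omega_j\|\gamma_j\|-o_p(1).$$

By (15) the sum is uniformly integrable, so $\mathrm ED\ge\sqrt n\{\Phi(\zeta)-o(1)\}$. Since $L=O(\log n)$, Theorem 1(b) gives the claim.

(b) As $\omega\le1$, we have $\Phi(\zeta)\le\bar\chi_kB\sqrt r$ on $\Theta(r,B)$. The value $\omega=1$ is taken at $x=\sqrt{q-n}$, which corresponds to $u\in[1-\sqrt2,0]$. Choose $r$ indices with spacing $\lceil n^{2/3}\rceil$, starting at the quantile nearest to this point, and put $\zeta_j=B/\sqrt r$ on them. By (14), $\omega_j\to1$ for each of them. Both bounds now follow from (a).

(c) For $i\le n^{1/4}$, (14) and Lemma 7(a) give $|\sqrt{m_1}-\sqrt{\lambda_i}|\le C$. Hence $\sqrt{\lambda_i}\,\|\rho_i\|\ge c\|\gamma_1\|$. By (6), $\mathrm ED\ge cn^{1/4}$, and Theorem 1(b) applies. □

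## References

[1] Attal, E. and Allez, R. (2025). Eigenvector overlaps of random covariance matrices and their submatrices. arXiv:2501.08768.

[2] Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

[3] Barbe, A., De Bruyne, B. and Allez, R. (2025). The eigenvector bead process. arXiv:2511.12623.

[4] Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19**, no. 33.

[5] Bunch, J. R., Nielsen, C. P. and Sorensen, D. C. (1978). Rank-one modification of the symmetric eigenproblem. *Numer. Math.* **31** 31–48.

[6] Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* **40** 2069–2101.

[7] Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

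[8] Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

[9] Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. Ser. B* **54** 41–81.

[10] Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* **37** 815–852.

[11] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

[12] Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

[13] Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[14] Kolesár, M., Müller, U. K. and Roelsgaard, S. T. (2023). The fragility of sparsity. arXiv:2311.02299.

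[15] Lee, J. and Oh, H.-S. (2010). Bayesian regression based on principal components for high dimensional data. Manuscript dated March 24, 2010, Seoul National University.

[16] Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

[17] Tao, T. (2005). An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* **12** 121–127.

[18] Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
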